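# Pure Pufferfish Privacy for Gaussian Priors: Optimal Noise Calibration to the $W_2$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise pufferfish privacy requires when the priors are Gaussian and the curator knows only a bound $w$ on their $W_2$ distance and a bound $L\le\infty$ on their standard deviations. The known Laplace calibration diverges as $\delta\to0$. For scalar data, we show that $\delta$ is unnecessary: Student noise of standard deviation $O(w/\epsilon)$ attains pure $\epsilon$-pufferfish privacy however large the prior variances are. The lightest noise tail that does so is stretched exponential with exponent $2/3$. In dimension $d\ge2$, no noise has this property. The minimum mean squared error over all $\epsilon$-private mechanisms is of order
$$(dw/\epsilon)^2\big(1+(d-1)\log(1+\epsilon L/(dw))\big).$$
For $d\ge2$ we find its leading constant as $L\to\infty$ to within a factor $e^\epsilon$. We also obtain the optimal order for $\delta>0$, and apply the results to the summation query over correlated users.

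## I. Introduction

Published data are often correlated with attributes that should stay secret. Differential privacy (DP) [3] treats the query answer as deterministic and calibrates noise to its sensitivity. Pufferfish privacy [2] lets the data $X$ be random given the secret $S$, with a distribution specified by the adversary's prior belief $\rho$. The sensitivity is then replaced by the $W_\infty$ distance between the priors given two secrets [4], [5].

This distance is infinite for Gaussian priors with different variances. Ding [1] avoids the problem by using Monge's $W_2$ transport plan. For scalar priors with means $\mu_i,\mu_j$ and standard deviations $\sigma_i,\sigma_j$, Laplace noise of scale
$$b\ge\frac1\epsilon\max_{\rho,(s_i,s_j)}\big\{|\mu_i-\mu_j|+\tau^*(\delta)|\sigma_i-\sigma_j|\big\}\tag{1}$$
attains $(\epsilon,\delta)$-pufferfish privacy. Here $\tau^*(\delta)\sim\sqrt{2\log(1/\delta)}$ is the upper $\delta/2$ quantile of the standard normal distribution.

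Condition (1) involves only the gaps between the priors. Like a sensitivity, it can be used without knowing how uncertain the adversary is. The cost is a positive $\delta$ and the unbounded factor $\tau^*(\delta)$, which [1] suggests reducing by tighter estimates. We ask whether this cost has to be paid at all. *Can noise calibrated only to the $W_2$ distance give pure privacy for all Gaussian priors? If not, what is the correct replacement for $\tau^*(\delta)$?*

### A. Our Contributions

The answer depends on the dimension.

1. For scalar data, Student noise attains $\delta=0$ with an absolute constant in place of $\tau^*(\delta)$. The critical noise tail is $\exp(-|y|^{2/3})$. Laplace noise is too light, and for it the growth of $\tau^*(\delta)$ is unavoidable.

2. For $d\ge2$, pure privacy requires a bound on the prior variances. We determine the minimum error over all mechanisms up to universal constants, jointly in $d,\epsilon,\delta,w,L$. One Student family attains it in every regime. For $\delta=0$ and $L\to\infty$, the minimum is $2d^2(d+1)(w/\epsilon)^2\log L$ up to a factor $e^\epsilon+o(1)$.

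3. Hiding one user's presence in a sum of $K$ arbitrarily correlated Gaussian contributions takes bounded noise power for scalars. For vectors, it takes noise power proportional to $\log K$.

### B. Related Works

Chen and Ohrimenko [6] relax $W_\infty$ by discarding a small part of the transport plan, which also requires $\delta>0$. Pierquin et al. [7] calibrate generalized Cauchy noise, which includes our scalar noise, to $W_p$ distances. This is the closest mechanism to ours. Their guarantee is of Rényi order $\alpha$, and $p$ grows with $\alpha$, so it does not give pure privacy for unequal variances. Yang et al. [8] calibrate Gaussian noise to Gaussian priors at finite Rényi order. The mechanism in [9] returns to $W_\infty$ at $\alpha=\infty$. To our knowledge, neither a pure guarantee in terms of $W_2$ nor a matching converse has appeared.

Cauchy and Student noise are established tools in DP, notably for smooth sensitivity [10], [11] and elliptical perturbation [12]. Our case $L=0$ is DP, where the rates are familiar from [13], [14], and our converse builds on the group privacy argument of [13]. Reductions to additive noise appear in, e.g., [15]. Polyanskiy and Wu [16] bound the logarithmic derivative of a smoothed density through a posterior moment. We do likewise, and use Talagrand's inequality [17] to make the bound uniform in the output.

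### C. Notation

$\mathcal G(\mu,\Sigma)$ is a possibly singular Gaussian distribution. $Z$ and $G$ are independent standard Gaussians, of the dimension required by context. $\phi$ is the standard Gaussian density and $Q$ its scalar tail function. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms, and $y_{>j}=(y_{j+1},\dots,y_d)$. The symbol $\asymp$ means equality up to universal constant factors. Throughout, $0<\epsilon\le1$.

### D. Organization

Section II sets up the problem. Sections III, IV and V treat scalar, multivariate and Gaussian mixture model (GMM) priors. Section VI discusses limitations. The theorems are proved in the appendices.

## II. PRELIMINARIES

Let $X\in\mathbb R^d$ be the data, $Y\in\mathbb R^d$ the release, and $\mathbb S$ a symmetric set of secret pairs.

**Definition 1** ([2], [1]). $Y$ attains $(\epsilon,\delta)$-pufferfish privacy if, for all $\rho$, all $(s_i,s_j)\in\mathbb S$ and all Borel sets $E$,
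$$\Pr(Y\in E\mid s_i,\rho)\le e^\epsilon\Pr(Y\in E\mid s_j,\rho)+\delta.\tag{2}$$
The case $\delta=0$ is pure, or $\epsilon$-pufferfish, privacy.

For $w>0$ and $L\in[0,\infty]$, let $\mathcal P(w,L)$ consist of all pairs of Gaussian distributions at $W_2$ distance at most $w$ whose covariances have operator norm at most $L^2$. A mechanism is *private on $\mathcal P(w,L)$* if (2) holds for every such pair of priors. We study
$$V^*=\inf\ \sup_x\ \mathbb E\big[|Y-x|^2\mid X=x\big],$$
where the infimum is over all Markov kernels from $X$ to $Y$ that are $(\epsilon,\delta)$-private on $\mathcal P(w,L)$. Put
$$\kappa=\epsilon L/w,\qquad \ell=\log(\epsilon/\delta),$$
with $\ell=\infty$ when $\delta=0$.

### A. Privatization Mechanism

Our mechanisms release $Y=X+N$ with $N$ independent of $X$. The Student noise $\mathcal T_d(R)$ has density
$$f(n)\propto(1+|n|^2/R^2)^{-(d+1)}.$$
It is sampled as $RG/\sqrt{\chi^2_{d+2}}$, and it satisfies $\mathbb E|N|^2=R^2$ and $|\nabla\log f|\le(d+1)/R$. We also use that, for $h=|n-n'|$,
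$$\frac{1+|n'|^2}{1+|n|^2}\le e^{2\operatorname{arsinh}(h/2)}\le\min\{h^2+2,\ (1+h)^2\}.\tag{3}$$
Indeed, the middle term is the squared norm of the shear matrix that sends $(1,|n|)$ to $(1,|n|+h)$.

### B. Monge's Optimal Transport Plan

For two Gaussians,
$$W_2^2=|\mu-\mu'|^2+\min_O\|\Sigma^{1/2}-\Sigma'^{1/2}O\|_F^2,$$
with the minimum over orthogonal matrices [18]. Each pair in $\mathcal P(w,L)$ is therefore joined by a path
$$X_t=\mu+ta+(A+tB)Z,\qquad t\in[0,1],$$
with $|a|^2+\|B\|_F^2\le w^2$ and $\|A+tB\|\le L$. Let $p_t$ be the density of $Y_t=X_t+N$. If $f$ is positive and smooth with bounded gradient, the score along the path is
$$\Gamma_t(y)=\partial_t\log p_t(y)=-\mathbb E\big[\langle\nabla\log f(N),a+BZ\rangle\mid Y_t=y\big].\tag{4}$$
Pure privacy follows if $|\Gamma_t(y)|\le\epsilon$ for all $t$ and $y$.

The displacement $a+BZ$ is unbounded, which is why [1] needs $\delta$. But (4) involves only a posterior average of it. We control this average by a second transport plan, from the prior of $Z$ to its posterior.

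**Lemma 1.** Suppose $|\log f(n)-\log f(n')|\le\psi(|n-n'|)$ for a concave nondecreasing $\psi$. Let $\|A\|\le\sigma$, and let $\omega$ be the $W_2$ distance between $\mathcal G(0,I)$ and the posterior of $Z$ given $\mu+AZ+N=y$. Then, for every $y$,
$$\omega^2\le2\psi(\sigma\omega).\tag{5}$$
If also $|\nabla\log f|\le\lambda$, then $|\Gamma_0(y)|\le\lambda w(1+\omega)$.

*Proof.* Let $g(z)=f(y-\mu-Az)$. Let $Z'$ have the posterior distribution $\pi$ and be optimally coupled with $Z$. Since $g$ grows at most exponentially, $\omega$ is finite. Talagrand's inequality [17] states that $\omega^2\le2D_{\rm KL}(\pi\|\mathcal G(0,I))$. By Jensen's inequality, used twice,
$$\begin{aligned}D_{\rm KL}(\pi\|\mathcal G(0,I))&=\mathbb E\log g(Z')-\log\mathbb Eg(Z)\\&\le\mathbb E[\log g(Z')-\log g(Z)]\\&\le\mathbb E\psi(\sigma|Z'-Z|)\le\psi(\sigma\omega).\end{aligned}$$
The last claim follows from (4) and $\mathbb E|a+BZ'|\le\mathbb E|a+BZ|+\|B\|\omega$. ∎

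The lemma applies at every point of the path, with $A+tB$ in place of $A$.

## III. SCALAR GAUSSIAN PRIORS

**Theorem 1.** For priors $X|s_i\sim\mathcal G(\mu_i,\sigma_i^2)$, noise $N\sim\mathcal T_1(R)$ with
$$R\ge\frac1\epsilon\sup_{\rho,(s_i,s_j)\in\mathbb S}\big\{2|\mu_i-\mu_j|+5|\sigma_i-\sigma_j|\big\}$$
attains $\epsilon$-pufferfish privacy. In particular, $V^*\le29w^2/\epsilon^2$ for $d=1$ and every $L\le\infty$.

The proof is in Appendix A. For equal means, the noise variance is $25w^2/\epsilon^2$, against $2\tau^*(\delta)^2w^2/\epsilon^2$ under (1). The pure guarantee then has the smaller variance whenever $\delta\le4\times10^{-4}$.

### A. The Lightest Noise Tail

**Theorem 2.** Let $d=1$.

(a) Noise with density proportional to $\exp(-\min\{|n|/R,(|n|/R)^{2/3}\})$, where $R=8w/\epsilon$, is $\epsilon$-private on $\mathcal P(w,\infty)$.

(b) Every additive noise that is $(\epsilon,\delta)$-private on $\mathcal P(w,\infty)$ satisfies
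$$\Pr(|N|\ge yw/\epsilon)\ge\exp(-4y^{2/3})-\delta/\epsilon,\qquad y\ge1.$$

The proof is in Appendix B. The critical exponent for pure privacy is thus exactly $2/3$.

For Laplace noise and $5\le\ell<\infty$, take $y=(\ell/5)^{3/2}$ in (b). The right side is at least $e^{-\ell}$, so $b\ge w\sqrt\ell/(12\epsilon)$. Hence no sharper analysis of Laplace noise can remove the growth of $\tau^*(\delta)$ from (1).

## IV. MULTIVARIATE GAUSSIAN PRIORS

**Remark 1.** For $d\ge2$, no additive noise is $\epsilon$-private on $\mathcal P(w,\infty)$. To see this, compare $X=\sigma Ze_1$ with $X'=Z(\sigma e_1+we_2)$. As $\sigma\to\infty$, the statistic $(Y_1/\sigma,Y_2)$ converges to $(Z,N_2)$ under the first prior and to $(Z,N_2+wZ)$ under the second. Inequality (2) is preserved by weak limits, so
$$\Pr(|N_2+wZ|\le r\mid Z\ge z)\ge e^{-\epsilon}\Pr(|N_2|\le r)$$
for all $r$ and $z$. This fails for large fixed $r$ as $z\to\infty$.

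In this example, one coordinate tells the adversary when the displacement in another is large. A bound on the prior variances restores pure privacy, and it enters only logarithmically.

**Theorem 3.** Noise $N\sim\mathcal T_d(R)$ is $\epsilon$-private on $\mathcal P(w,L)$ if
$$R\ge\frac{(d+1)w}{\epsilon}(1+\tau),\qquad \tau^2=4(d+1)\log\Big(1+\frac{\kappa}{d+1}\Big).\tag{6}$$
For $2\le\ell<\infty$, it is $(\epsilon,\delta)$-private on $\mathcal P(w,L)$ if
$$R\ge e(d+1)\sqrt\ell\,w/\epsilon,\tag{7}$$
or if $\ell\le d$ and
$$R^2\ge150\,d\,\ell\,(1+\min\{\ell,\kappa\})\,w^2/\epsilon^2.\tag{8}$$

No mechanism, additive or not, improves on the best of these calibrations and Theorem 1 by more than a constant factor.

**Theorem 4.** For all $d\ge1$, $L\in[0,\infty]$ and $0\le\delta\le e^{-3}\epsilon$,
$$V^*\asymp\frac{w^2}{\epsilon^2}\,d\min\{d,\ell\}\Big(1+\min\Big\{\ell,\ (d-1)\log\Big(1+\frac\kappa d\Big)\Big\}\Big),\tag{9}$$
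where $0\cdot\infty=0$. Student noise attains this order whenever it is finite.

The proofs are in Appendices C and D. The factor before the large parentheses is the cost of DP with Euclidean sensitivity $w$. The minimum inside them is the correct replacement for $\tau^*(\delta)^2$. It vanishes for $d=1$. For $d\ge2$ and $L=\infty$, it equals $\log(\epsilon/\delta)$.

For pure privacy we can also identify the leading constant.

**Theorem 5.** Fix $d\ge2$, $w$ and $\epsilon$, and let $\delta=0$. As $L\to\infty$,
$$e^{-\epsilon}-o(1)\le\frac{V^*}{2d^2(d+1)(w/\epsilon)^2\log\kappa}\le1+o(1).$$

The proof is in Appendix E. In this limit, the explicit rule (6) is within a factor $2e^\epsilon(1+1/d)^2$ of the minimum error.

### A. Special Case: Diagonal Covariances

The logarithm disappears when the principal axes are known.

**Corollary 1.** For the pairs in $\mathcal P(w,\infty)$ with diagonal covariances, $\epsilon$-pufferfish privacy is attained with error $29d^2w^2/\epsilon^2$. This order is optimal.

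*Proof.* Add independent $\mathcal T_1(R)$ noise to each coordinate. Here $W_2^2$ is the sum of the squared gaps in the coordinate means and standard deviations. By Theorem 1 and the Cauchy–Schwarz inequality, the total privacy loss is at most $\sqrt{29d}\,w/R$. Optimality is Theorem 4 with $L=0$. ∎

### B. Summation Query for $K$ Correlated Users

Let user $k$ hold $U_k\in\mathbb R^d$, and let the secret be whether $U_k$ is included in the sum. In [1] the users are scalar and independent. Here $\rho$ ranges over all jointly Gaussian distributions of $(U_1,\dots,U_K)$ with $\mathbb E|U_k|^2\le w^2$ for each $k$.

**Corollary 2.** For $K\ge2$, the least power of an additive noise that attains $\epsilon$-pufferfish privacy for every user's presence is of order
$$\frac{d^2w^2}{\epsilon^2}\Big(1+(d-1)\log\Big(1+\frac{\epsilon K}d\Big)\Big).$$

*Proof.* The sums with and without $U_k$ form a pair in $\mathcal P(w,Kw)$, which gives the upper bound.

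For the lower bound, the class of beliefs is orthogonally invariant, so we may take the noise to be so too. Up to translation, Appendix D uses privacy only for pairs $Zv$ and $a+Zv'$ with $|v|\le L$ and $|a|^2+|v'-v|^2\le w^2$. For $L=(K-1)w$, such a pair arises from $U_1=\dots=U_{K-1}=Zv/(K-1)$ and $U_K=a+Z(v'-v)$. ∎

## V. GMM PRIORS

Following [19], [1], we couple two mixtures by coupling their component weights.

**Corollary 3.** Suppose each pair of GMM priors has a coupling of its weights under which all component pairs of positive weight lie in $\mathcal P(w,L)$. Then every mechanism that is $(\epsilon,\delta)$-private on $\mathcal P(w,L)$ attains $(\epsilon,\delta)$-pufferfish privacy for these priors.

*Proof.* Average (2) over the coupled components. ∎

**Remark 2.** The largest component gap cannot be replaced by the average gap, as it is in [1, Theorem 2]. Consider the priors
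$$\mathcal G(0,1)\quad\text{and}\quad(1-2\delta)\,\mathcal G(0,1)+2\delta\,\mathcal G(1/(2\delta),1).$$
The average gap is $1$, which gives the Laplace scale $b=1/\epsilon$. As $\delta\to0$, the event $\{Y\ge1/(4\delta)\}$ has probabilities $o(\delta)$ and $(2-o(1))\delta$, violating (2).

## VI. DISCUSSION

### A. More Information About the Priors

Our converse bounds are worst-case over $\mathcal P(w,L)$ and use priors of rank at most one. A curator who knows the priors exactly, or knows a positive lower bound on their eigenvalues, may need less noise. We do not determine that saving.

### B. Constants

The constant $5$ in Theorem 1 and the constants in Theorem 4 are not optimized. Theorem 5 is sharp as $\epsilon\to0$, but leaves a factor $e^\epsilon$ at fixed $\epsilon$.

## VII. Conclusion

For scalar Gaussian priors, the $W_2$ distance alone suffices to calibrate noise for pure pufferfish privacy, and the critical tail exponent is $2/3$. For vector data, rotation of the principal axes makes this impossible. The cost is logarithmic in the largest prior variance or in $1/\delta$, whichever gives the smaller term in (9), and Student noise attains it up to a universal constant.

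## Appendix A: Proof of Theorem 1

Rescale so that $R=1$, and put $g(z)=f(y-\mu-\sigma z)$ and $p=\mathbb Eg(Z)$. It suffices to prove $|\partial_\mu p|\le2p$ and $|\partial_\sigma p|\le5p$. The first follows from $|f'|\le2f$. For the second, Gaussian integration by parts gives
$$\partial_\sigma p=\sigma\,\mathbb Ef''(y-\mu-\sigma Z)=\sigma^{-1}\mathbb E[(Z^2-1)g(Z)].\tag{10}$$
Since $f''/f=(20n^2-4)/(1+n^2)^2\in[-4,25/6]$, the claim holds for $\sigma\le6/5$.

Let $\sigma\ge6/5$ and $z_0=\sqrt{1+5\sigma}\ge\sqrt7$. By (10), $\partial_\sigma p\ge-p/\sigma$, so it remains to show $\mathbb E[(Z^2-z_0^2)g(Z)]\le0$. We show that the half-line $z\ge0$ contributes a nonpositive amount. The other half-line follows by reflection.

The measure $(z_0^2-z^2)\phi(z)\,dz$ on $[0,z_0]$ has mass $I\le z_0^2/2$. Extending the integrals to $[0,\infty)$ only decreases them, so $I\ge5\sigma/2$ and the first moment is at least $(z_0^2-2)\phi(0)$. The normalized measure therefore has mean at least $2\phi(0)\cdot5/7>1/2$. Let $\bar g$ be the average of $g$ under it.

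By (3), $\log f$ has modulus $\psi(h)=4\operatorname{arsinh}(h/2)$, and $e^{-\psi}$ is convex and decreasing on $[0,\infty)$. For $z\ge z_0$, Jensen's inequality gives $\bar g\ge g(z)e^{-\psi(\sigma(z-1/2))}$. Hence
$$g(z)\le\big(\sigma^2(z-\tfrac12)^2+2\big)^2\bar g\le\sigma^4z^4\bar g,\qquad z\ge z_0.$$
It is now enough to show that $J=\sigma^4\int_{z_0}^\infty(z^2-z_0^2)z^4\phi(z)\,dz$ is at most $I$. Substitute $z^2=z_0^2+2v$ and apply Jensen's inequality under the density $ve^{-v}$:
$$\begin{aligned}J&=2\sigma^4\phi(z_0)\int_0^\infty(z_0^2+2v)^{3/2}ve^{-v}dv\\&\le2\sigma^4\phi(z_0)\big((z_0^2+4)^2+8\big)^{3/4}.\end{aligned}$$
For $\sigma\ge6/5$, we have $(z_0^2+4)^2+8=25(1+\sigma)^2+8\le90\sigma^2$. Also $\sigma^{9/2}e^{-5\sigma/2}\le(1.8/e)^{9/2}<0.157$. Thus
$$J\le\sqrt{\frac2{\pi e}}\;90^{3/4}\cdot0.157\,\sigma<2.3\,\sigma<I.\qquad∎$$

## Appendix B: Proof of Theorem 2

For (a), rescale so that $R=1$. The function $\psi(h)=\min\{h,h^{2/3}\}$ is concave and subadditive, so it is a modulus for $\log f$. In particular, $\log p$ is $1$-Lipschitz in $\mu$.

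Inequality (5) gives both $\omega\le2\sigma$ and $\omega^2\le2^{3/2}\sigma$. The last expression in (10) needs no smoothness of $f$, and it yields
$$|\partial_\sigma\log p|=\frac{|\mathbb E[Z^2\mid Y=y]-1|}\sigma\le\frac{2\omega+\omega^2}\sigma\le7.$$
In the original units, the privacy loss is at most $\sqrt{50}\,w/R\le\epsilon$.

For all converse bounds, we rescale the data so that $w=\epsilon$ and $L=\kappa$. We use the following standard estimates for $z\ge1$:
$$\frac\phi Q\le2z\ \text{ on }(-\infty,z],\qquad Q(z)\ge e^{-2z^2},\qquad Q(2z)\le\frac{Q(z)}4.\tag{11}$$

**Lemma 2.** Let the additive noise $N$ be $(\epsilon,\delta)$-private on $\mathcal P(\epsilon,\kappa)$. Let $Z$ be scalar, $|v|,|v'|\le\kappa$, and $D^2=|a|^2+|v'-v|^2$. If $X$ and $X'$ are sums of $k$ independent copies of $Zv$ and of $a+Zv'$, respectively, then
$$\Pr(X+N\in E)\ge e^{-k(D+\epsilon)}\Pr(X'+N\in E)-e^{-\ell}.$$

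*Proof.* Change the summands one at a time, each in $\lceil D/\epsilon\rceil$ equal linear steps. Every step satisfies (2), because adding the other summands is post-processing. The additive errors total at most $\delta\sum_{j\ge1}e^{-j\epsilon}\le\delta/\epsilon$. ∎

For (b), put $z=y^{1/3}$ and compare $X=0$ with $X'=z^2Z$. Conditioning on $N$ shows that $\Pr(|X'+N|\ge y)\ge Q(z)$. By Lemma 2 and (11),
$$\Pr(|N|\ge y)\ge e^{-z^2-1}e^{-2z^2}-e^{-\ell}\ge e^{-4z^2}-e^{-\ell}.\qquad∎$$

## Appendix C: Proof of Theorem 3

*Condition (6).* By (3), Lemma 1 applies with $\psi(h)=2(d+1)\log(1+h/R)$. By concavity of the logarithm,
$$\omega^2\le4(d+1)\log\Big(1+\frac\kappa{d+1}\cdot\frac\omega{1+\tau}\Big)\le\tau^2\max\Big\{1,\frac\omega{1+\tau}\Big\}.$$
This forces $\omega\le\tau$. Therefore $|\Gamma_t|\le(d+1)w(1+\tau)/R\le\epsilon$.

*A moment criterion.* For the other two conditions, it suffices to prove $\|\Gamma_t(Y_t)\|_\ell\le\epsilon/e$ for all $t$. Indeed, $(x-1)_+\le|x|^\ell/4$ for $\ell\ge2$. So $h(t)=\Pr(Y_t\in E)$ satisfies
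$$h'\le\epsilon h+\mathbb E(\Gamma_t-\epsilon)_+\le\epsilon h+\delta/4.$$
Grönwall's inequality gives $h(1)\le e^\epsilon h(0)+\delta$.

We use Gaussian hypercontractivity [20]: a polynomial $F$ of degree $j$ in Gaussian variables satisfies $\|F\|_\ell\le(\ell-1)^{j/2}\|F\|_2$.

*Condition (7).* Apply hypercontractivity to each coordinate of $a+BZ$, and Minkowski's inequality to the sum of their squares. This gives $\||a+BZ|\|_\ell\le w\sqrt\ell$. By (4), $\|\Gamma_t\|_\ell\le(d+1)w\sqrt\ell/R\le\epsilon/e$.

*Condition (8).* Write $N=\sqrt TG$ with $T=R^2/\chi^2_{d+2}$. Given $T$, the output is Gaussian with covariance $\Omega=A_tA_t^\top+TI$, where $A_t=A+tB$. In terms of the standardized output $\xi$, its score is
$$\langle\Omega^{-1/2}a,\xi\rangle+\xi^\top M\xi-\operatorname{tr}M,\qquad M=\Omega^{-1/2}BA_t^\top\Omega^{-1/2}.$$
Here $\|M\|_F\le w\min\{T^{-1/2},L/T\}$, and the centered quadratic form has conditional $L^2$ norm at most $\sqrt2\|M\|_F$. The score $\Gamma_t$ is the conditional expectation of this expression given $Y_t$.

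Since $\ell\le d$, we have $\|\chi^2_{d+2}\|_\ell\le\|\chi^2_{d+2}\|_d\le3d$. So $\|1/T\|_\ell\le1/\theta$ for $\theta=R^2/(3d)$. Hypercontractivity and (8) give
$$\|\Gamma_t\|_\ell\le w\sqrt{\frac\ell\theta}+\sqrt2\,w\ell\min\Big\{\frac1{\sqrt\theta},\frac L\theta\Big\}\le\frac{1+\sqrt2}7\,\epsilon<\frac\epsilon e.\qquad∎$$

## Appendix D: Proof of Theorem 4

Take $w=\epsilon$, and put
$$m=\min\{d,\ell\},\qquad\Lambda=\min\{\ell,\ m\log(1+\kappa/m)\}.$$
For $d\ge2$, the last minimum in (9) is of the same order as $\Lambda$. This is immediate if $m=d$. If $m=\ell$, both are of order $\min\{\ell,\kappa\}$.

The upper bound now follows from Theorem 1 when $d=1$, from (6) and (7) when $2\le d\le\ell$, and from (8) when $\ell<d$. It remains to prove $V^*\ge c\,dm$ for all $d$, and $V^*\ge c\,dm\Lambda$ for $d\ge2$. By monotonicity in $L$, we may assume $\kappa<\infty$.

### 1) Reduction to orthogonally invariant additive noise

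Let $\mathcal M$ be a private mechanism with error $V<\infty$. Let $U_j$ be uniform on $[-j,j]^d$, and let $\nu_j$ be the distribution of $\mathcal M(U_j)-U_j$. These distributions have second moment at most $V$. A subsequence therefore converges weakly to some $\nu$ with second moment at most $V$.

The mechanism $x\mapsto\mathcal M(x+U_j)-U_j$ is private, since $\mathcal P(w,L)$ is translation invariant. For fixed $x$, the total variation distance between $x+U_j$ and $U_j$ tends to zero. So the output under any prior $P$ converges weakly to $P*\nu$ along the subsequence.

Inequality (2) is equivalent to its version for continuous $[0,1]$-valued test functions, so it passes to the limit. Thus $\nu$ is a private additive noise. Averaging it over the orthogonal group preserves privacy and the second moment. From now on, $N$ is orthogonally invariant with $\mathbb E|N|^2\le V$.

### 2) Two consequences of invariance

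The direction of $N$ is independent of $|N|$ and distributed as that of $G$. Using $Q(x)\le e^{-x^2/2}$, we get for $h,\varrho>0$
$$\begin{aligned}\Pr(N_j\ge h,\ |N_{>j}|\le\varrho)&\le\Pr(|N|\ge h)\Pr(G_j\ge h|G_{>j}|/\varrho)\\&\le\Pr(|N|\ge h)\,(1+h^2/\varrho^2)^{-(d-j)/2}.\end{aligned}\tag{12}$$

Let $\gamma=1/100$. Suppose that, for some $r>0$,
$$V\le\gamma^2\varrho^2,\qquad\varrho=r\sqrt{d/m}.\tag{13}$$
Chebyshev's inequality gives $\Pr(|N|>\varrho)\le\gamma^2$ and $\Pr(N_j\ge r)\le V/(dr^2)\le\gamma^2$. For $j\le2$ and $h=r$, Bernoulli's inequality bounds (12) by $2\cdot2^{-m/2}$. The geometric mean of the last two bounds gives
$$\Pr(N_j\ge r,\ |N_{>j}|\le\varrho)\le2\gamma e^{-m/6},\qquad j\le\min\{2,d\}.\tag{14}$$
We show that (13) is false for two choices of $r$.

### 3) Translating the prior

Assume (13) with $r=m/6$, and let $E=\{y_1\ge r,\ |y_{>1}|\le\varrho\}$. By symmetry, $\Pr(re_1+N\in E)\ge(1-\gamma^2)/2$. Lemma 2, (14) and $\ell\ge\max\{3,m\}$ give
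$$2\gamma\ge\frac{1-\gamma^2}{2e}-e^{-5\ell/6}>0.1.$$
This is false, so $V>\gamma^2dm/36$. The proof is complete if $d=1$ or $\Lambda<72$.

### 4) Tilting the prior

Let $d\ge2$ and $\Lambda\ge72$, so that $\kappa\ge72$. Define
$$u=\min\{\kappa,m\},\qquad x=\kappa/u,\qquad H=\min\{\ell,m\log(1+x)\},$$
$$k=\lfloor m/u\rfloor,\qquad D=u/24,\qquad z=\sqrt{H/32}.$$
Then $H\ge\max\{\Lambda,m\log2\}$ and $z\ge1$. Since $k\le1+m/24$, we also have $k(D+\epsilon)\le m/12+1$.

We use Lemma 2 with $a=0$, $v=\kappa e_1/2$ and $v'=v+De_2$. With $\sigma=\sqrt k\,\kappa/2$ and $r=z\sqrt k\,D$, the two sums are distributed as
$$X=\sigma Ze_1,\qquad X'=Z\big(\sigma e_1+(r/z)e_2\big).$$
Assume (13) for this $r$, and let
$$E=\{y_1\ge\sigma z,\ \ r\le y_2\le3\varrho,\ \ |y_{>2}|\le\varrho\}.$$
We have $X'+N\in E$ whenever $z\le Z\le2z$, $N_1,N_2\ge0$ and $|N|\le\varrho$. By (11),
$$\Pr(X'+N\in E)\ge Q(z)/8.$$

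To bound $\Pr(X+N\in E)$, put $h=\sigma m/(24z)$ and split the event in two.

- If $N_1\ge h$, we use $|N_{>1}|\le4\varrho$. Since $\log(1+x)\le\sqrt x$, we have $h/(4r)=4mx/H\ge\sqrt x$. By (12) and Bernoulli's inequality, this part has probability at most
$$(1+xm/d)^{-(d-1)/2}\le(1+x)^{-m/4}\le e^{-H/4}.$$

- If $N_1<h$, then $Z\ge z-m/(24z)$. By (11), this has probability at most $e^{m/12}Q(z)$. By independence and (14) with $j=2$, this part has probability at most $2\gamma e^{-m/12}Q(z)$.

Now apply Lemma 2, together with $e^{-\ell}\le e^{-H/4}$, $m/12\le H/8$ and $Q(z)\ge e^{-H/16}$:
$$2e^{-H/4}\ge\Big(\frac1{8e}-2\gamma\Big)e^{-m/12}Q(z)\ge\frac1{40}e^{-3H/16}.$$
This means $H\le16\log80<72$, a contradiction.

Hence $V>\gamma^2dz^2kD^2/m\ge c\,dHu$, using $k\ge m/(2u)$. If $\kappa\ge m$, then $Hu=m\Lambda$. Otherwise $u=\kappa\ge\Lambda$ and $H\ge m\log2$. In both cases $V\ge c'dm\Lambda$. ∎

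## Appendix E: Proof of Theorem 5

Take $w=\epsilon$ and fix $\beta\in(0,1)$. Constants may depend on $d$ and $\beta$, and limits are taken as $\kappa\to\infty$.

### 1) Lower bound

Put $z^2=2(d+1-\beta)\log\kappa$ and $\sigma=\kappa/2$. Take a sequence of $\kappa$ along which $V^*/z^2$ tends to its lower limit, which is finite by Theorem 3. By Appendix D, there are private orthogonally invariant noises $N$ with $\mathbb E|N|^2\le V^*+1$. Along a subsequence, $N_{>1}/z$ converges in distribution to some $U\in\mathbb R^{d-1}$, and
$$\mathbb E|U|^2\le\frac{d-1}d\liminf\frac{V^*}{z^2}.\tag{15}$$

Let $\varphi:\mathbb R^{d-1}\to[0,1]$ be continuous with compact support. For fixed $u\in\mathbb R^{d-1}$, let $I(u)$ be the expectation of $\mathbb 1\{Y_1\ge\sigma z\}\varphi(Y_{>1}/z)$ under the prior $X=Z\cdot(\sigma,u)$.

Restrict to $Z\ge z+z^{-2}$ and $|N|\le\sigma/z^2$. We have $Q(z\pm z^{-2})\sim Q(z)$, and $Z/z\to1$ in probability conditionally on this event. Therefore
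$$I(u)\ge Q(z)\big(\mathbb E\varphi(U+u)-o(1)\big).$$
In the other direction, with $C$ depending on $\varphi$,
$$I(0)\le Q(z-z^{-2})\,\mathbb E\varphi(N_{>1}/z)+\Pr(N_1\ge\sigma/z^2,\ |N_{>1}|\le Cz).$$
By (12) and Chebyshev's inequality, the last term is at most $z^{O(1)}\kappa^{-2}\kappa^{-(d-1)}=o(Q(z))$. Lemma 2 gives $I(u)\le e^{|u|+\epsilon}I(0)$, so
$$\mathbb E\varphi(U+u)\le e^{|u|+\epsilon}\,\mathbb E\varphi(U).$$

After adding an arbitrarily small Gaussian, $U$ has a continuous density $g$ with $g(x-u)\le e^{|u|+\epsilon}g(x)$. The function $\tilde g(x)=\sup_ue^{-|u|}g(x-u)$ satisfies $g\le\tilde g\le e^\epsilon g$, and its logarithm is $1$-Lipschitz. So $e^r\tilde g(r\theta)$ is nondecreasing in $r$ for each unit vector $\theta$.

On each ray, the radial distribution of $\tilde g$ thus dominates the Gamma density proportional to $r^{d-2}e^{-r}$. It follows that $\int|x|^2\tilde g\ge(d-1)d\int\tilde g$, and hence $\mathbb E|U|^2\ge e^{-\epsilon}(d-1)d$. By (15), $\liminf V^*/z^2\ge e^{-\epsilon}d^2$. Finally, let $\beta\to0$.

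### 2) The noise for the upper bound

Now put $z^2=2(d+1+2\beta)\log\kappa$ and $R=(1+\beta)z$. The noise is a mixture of a core and a heavy tail.

The core $f_0$ is the density of $R\sqrt{\beta+\chi^2_d}\,G$. The last $d-1$ coordinates of $\sqrt{\chi^2_d}\,G$ have characteristic function $(1+|\xi|^2)^{-d/2}$, and hence density proportional to $e^{-|x|}$. The term $\beta$ amounts to a Gaussian convolution. So the marginal $\bar f_0=\int f_0\,dn_1$ satisfies
$$|\nabla\bar f_0|\le\bar f_0/R.\tag{16}$$

The tail is
$$f_1(n)\propto\big(1+|n|^2/(MR)^2\big)^{-(d+2+\beta)/2},\qquad M=4(d+3).$$
Since $\mathbb E\exp(\sqrt{\chi_d^2}\,|G|/2)<\infty$, the Gaussian convolution also gives
$$f_0(n)+|\nabla f_0(n)|\le CR^{-d}e^{-|n|/(2R)}\le C'f_1(n).\tag{17}$$

Let $f=(1-\alpha)f_0+\alpha f_1$ with $\alpha=\beta^2/M^2$. Its second moment is at most $R^2(d^2+2\beta d)$, which gives the claimed constant as $\beta\to0$.

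### 3) Privacy of this noise

Let $q,q_0,q_1$ be the output densities for the prior $AZ$ and the noises $f,f_0,f_1$. A dot denotes the derivative in a direction $(a,B)$ with $|a|^2+\|B\|_F^2\le1$. By (4), it suffices to prove $|\dot q|\le q$ for large $\kappa$, uniformly in $y$, in $(a,B)$, and in $A$ with $\sigma=\|A\|\le\kappa$.

First suppose $\sigma\le e^z$. The density $f$ is the dilation by $R$ of a fixed density that is comparable to a Student density and has bounded logarithmic gradient. Lemma 1 therefore applies with $\lambda=C/R$ and $\psi(h)=C\log(1+h)$. It gives $\omega=O(\sqrt z)$, so $|\dot q|/q=o(1)$.

Now let $e^z<\sigma\le\kappa$. For $f_1$, Lemma 1 applies with $\lambda=1/(8R)$ and $\psi(h)=(d+3)\log(1+h)$. For large $\kappa$ it gives $\omega\le2z$, so $|\dot q_1|\le q_1/2$. It remains to show that, uniformly,
$$|\dot q_0|\le q_0+o(q_1).\tag{18}$$
Restricting to $|Z|\le1$ gives
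$$q_1(y)\ge c(\sigma+|y|)^{-(d+2+\beta)}.\tag{19}$$

*Case $|y|\ge\sigma z^3$.* Either $|Z|\ge|y|/(2\sigma)$ or $|y-AZ|\ge|y|/2$. By (17), $|\dot q_0(y)|\le Ce^{-|y|/\sigma}$. This is $o(q_1)$ by (19), because $\log\sigma\le z^2$.

*Case $|y|<\sigma z^3$.* By (19), every quantity of size at most
$$\sigma^{-1}z^{O(1)}e^{-z^2/2}=\sigma^{-1}z^{O(1)}\kappa^{-(d+1+2\beta)}$$
is $o(q_1)$. Call such quantities negligible.

By orthogonal invariance, take $A=\operatorname{diag}(\sigma,A')$. For $\zeta'\in\mathbb R^{d-1}$, put
$$\zeta=(y_1/\sigma,\zeta'),\qquad\tilde\zeta=\zeta-(n_1/\sigma)e_1,\qquad n'=y_{>1}-A'\zeta'.$$
A change of variables gives
$$q_0=\frac1\sigma\iint\phi(\tilde\zeta)f_0(n_1,n')\,dn_1d\zeta',$$
$$\dot q_0=-\frac1\sigma\iint\phi(\tilde\zeta)\,\langle\nabla f_0(n_1,n'),a+B\tilde\zeta\rangle\,dn_1d\zeta'.$$
Split both integrals into three regions.

- The region $|n_1|>z^4$ is negligible by (17).

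- If $|n_1|\le z^4$ and $|\zeta|>z$, then $|\tilde\zeta|\ge z-1/z$. Thus $\phi(\tilde\zeta)\le Ce^{-z^2/2}e^{-|\tilde\zeta|^2/(2z^2)}$. By (17), this region is negligible too.

- If $|n_1|\le z^4$ and $|\zeta|\le z$, then $|\tilde\zeta-\zeta|\le z^4e^{-z}$. By (17), replacing $\tilde\zeta$ by $\zeta$ changes each integrand by at most $O(z^6e^{-z})\phi(\tilde\zeta)f_1(n_1,n')$. The total change is $o(q_1)$.

After this replacement, extend the $n_1$ integral to the whole line, again at negligible cost. We obtain
$$q_0=\frac1\sigma\int_{|\zeta|\le z}\phi(\zeta)\bar f_0(n')\,d\zeta'+o(q_1),$$
$$|\dot q_0|\le\frac1\sigma\int_{|\zeta|\le z}\phi(\zeta)\,|\nabla\bar f_0(n')|\,|a+B\zeta|\,d\zeta'+o(q_1).$$
On this domain, $|a+B\zeta|\le\sqrt{1+z^2}\le R$ for large $\kappa$. Hence (16) proves (18). ∎
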